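# Beyond Forecast Errors: Is Anything Lost by Combining Nested Forecasts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts to be combined often come from a two-way grid of nested regressions fitted to one data set. We ask whether a forecaster who uses the raw data in an arbitrary way can beat their combination. For Gaussian data with a number of predictors that may be proportional to the sample size, the answer is negative in a sharp local minimax sense. The covariance matrix of the forecast errors is entrywise close to a matrix with a block tridiagonal inverse, which gives the optimal weights in closed form. The Bates–Granger precision then turns out to be a Fisher information about the future outcome. As a result, a feasible combination attains the exact asymptotic minimax mean squared forecast error, among all forecasting methods, over processes with nearly the same error covariance matrix.

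## 1 Introduction

Since Bates and Granger (1969), the goal of forecast combination has been the mean squared forecast error (MSFE) $1/\iota'\Theta\iota$, where $\Theta$ is the precision matrix of the forecast errors. Much work concerns how to reach this value when $\Theta$ is large and unknown. Lee and Seregina (2020) argue that common mistakes make $\Theta$ dense. Their Factor Graphical Model (FGM) removes common factors from the errors and fits a sparse graph to what remains.

The forecasts in their experiments have a special origin. Forecast $(k,l)$ is a least squares regression on the first $k$ variables of one list and the first $l$ variables of another. Whoever combines these forecasts also holds the underlying data, and could give them to a ridge regression, a Lasso or a neural network. This raises a question about the goal itself. Is the Bates–Granger MSFE of the grid a limit only for combinations, or for every way of using the data?

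We show that it is a limit for every method. Given any method, there is a process with almost the same covariance matrix of forecast errors at which the method does essentially no better than the combination. A guaranteed improvement therefore requires prior knowledge that this matrix does not contain.

The choice between combining forecasts and combining information is an old one (Diebold, 1989). Huang and Lee (2010) show that combinations can beat a regression on all the predictors. LeJeune et al. (2020), Ando and Komaki (2023) and Chen et al. (2026) derive high-dimensional limits for the risk of averages of least squares fits, and the last two papers use them to choose weights. These results compare combinations with each other or with particular competitors.

Comparisons with all methods are available in other settings. Peng et al. (2023) prove minimax adaptivity of Mallows averaging for fixed regressors and in-sample loss. Goldenshluger and Tsybakov (2003) treat out-of-sample prediction over ellipsoids, where estimation error vanishes. Mourtada (2022) finds the minimax risk when the coefficients are unrestricted. With proportionally many predictors, Dicker (2016) proves that ridge regression is minimax over spheres when the predictor covariance is known. When it is unknown, Dicker (2013) proves that scalar shrinkage of least squares is optimal among linearly equivariant rules.

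We contribute three results. First, we identify the graph of the forecast errors. It is exactly a path along each chain of nested models, and a path of blocks for the approximating covariance matrix of the whole grid. Second, we obtain the MSFE of a feasible combination in closed form. Third, and mainly, we prove that this MSFE is the local minimax risk among all methods, around every process in our class. No decay of the coefficients, knowledge of the predictor covariance or equivariance is assumed. The least favorable predictor covariances have condition numbers that do not grow with the dimension.

Section 2 describes the forecasts, Section 3 their errors, and Section 4 the combination. Section 5 states the theorems, Section 6 gives examples, and Section 7 concludes. All proofs are in Section 8.

**Notation.** We write $\iota$ for a vector of ones, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The positive semidefinite order is $\preceq$. The condition number of a covariance matrix is the ratio of its extreme eigenvalues.

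## 2 Nested Models for Forecasts

Let $y_t$ be the target, and let $x_t\in\mathbb R^K$ and $z_t\in\mathbb R^L$ be predictors observed before $y_t$. A *method* $\varphi$ is any measurable function of $(y_t,z_t,x_t)_{t\le T}$ and $(z_{T+1},x_{T+1})$. Under a process $P$ its risk is
$$\mathrm{MSFE}_P(\varphi)=\mathbb E_P(y_{T+1}-\varphi)^2 .$$

Take any set $\mathcal K\subseteq\{0,\dots,K\}$ that contains $0$ and $K$. For $k\in\mathcal K$ and $0\le l\le L$, model $(k,l)$ regresses $y_t$ by least squares, without intercept, on the first $k$ entries of $x_t$ and the first $l$ entries of $z_t$. Model $(0,0)$ forecasts zero. There are $p=|\mathcal K|(L+1)$ models, and $L=0$ gives a single chain.

Let $\sigma^2_{k,l}$ be the population residual variance of model $(k,l)$, and let $e_{k,l}$ be its error in forecasting $y_{T+1}$. The $p\times p$ covariance matrix of these errors, which includes the effect of parameter estimation, is $\Sigma=\Sigma(P)$. The Bates–Granger value is
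$$\mathrm{MSFE}^*(P)=\min_{\iota'w=1}w'\Sigma w .$$
It equals $1/\iota'\Theta\iota$ whenever $\Theta=\Sigma^{-1}$ exists.

## 3 A Graphical Model for Nested Forecast Errors

We treat $z_t$ as part of the target. Put $v_t=(y_t,z_t')'$ and $u=(1,0,\dots,0)'\in\mathbb R^{L+1}$, and define
$$A_k=\mathrm{Cov}(v_t\mid x_{t1},\dots,x_{tk}),\qquad \Omega_k=A_k^{-1},\qquad c_k=\frac{T-1}{T-k-1}.$$
Let $d_k$ be the error in forecasting the vector $v_{T+1}$ by least squares on the first $k$ entries of $x$.

Let $\beta_{k,l}\in\mathbb R^{L+1}$ consist of a one, then the negatives of the $l$ population coefficients on $z$ in model $(k,l)$, then zeros. Let $\hat\beta_{k,l}$ be its least squares estimate. Partitioned regression gives
$$e_{k,l}=\hat\beta_{k,l}'d_k. \tag{3.1}$$
Let $B_k$ be the lower triangular matrix with rows $\beta_{k,0}',\dots,\beta_{k,L}'$. Denote the covariance matrix of $(B_kd_k)_{k\in\mathcal K}$ by $\Sigma^\circ$. For Gaussian data, Lemma 1 below gives
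$$\Sigma^\circ_{(k,l),(m,h)}=c_k\,\beta_{k,l}'A_m\beta_{m,h},\qquad k\le m. \tag{3.2}$$

For $k<m$ define
$$\Delta(k,m)=\Omega_m-\Omega_k,\qquad G(k,m)=c_m\Omega_m-c_k\Omega_k,$$
$$\mathcal I(k,m)=u'\Delta(k,m)\,G(k,m)^{-1}\Delta(k,m)\,u .$$
Here $\Delta(k,m)\succeq0$ and $G(k,m)=c_m\Delta(k,m)+(c_m-c_k)\Omega_k\succ0$. For a set $\mathcal S=\{0=k_0<\dots<k_n\}$ put
$$J_{\mathcal S}=u'\Omega_0u+\sum_{i=1}^n\mathcal I(k_{i-1},k_i). \tag{3.3}$$

Let $s_0=u$, $s_{n+1}=0$, and $s_i=G(k_{i-1},k_i)^{-1}\Delta(k_{i-1},k_i)u$ for $1\le i\le n$. We will see that, under $\Sigma^\circ$, the optimal weights on the models with $k\in\mathcal S$ are
$$(w_{k_i,0},\dots,w_{k_i,L})'=(B_{k_i}')^{-1}\Omega_{k_i}(s_i-s_{i+1})/J_{\mathcal S}. \tag{3.4}$$

## 4 A Feasible Forecast Combination

The procedure thins the grid, inflates the in-sample residuals so that they mimic forecast errors, and solves the Bates–Granger problem. Inflating residuals is the idea behind generalized cross-validation; see Bellec et al. (2023) for ensembles.

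**Algorithm 1.**

1. Put $b=\lceil T^{5/6}\rceil$. From each nonempty set $\mathcal K\cap[ib,(i+1)b)$, $i=0,1,\dots$, keep the smallest and the largest element. Call the resulting set $\mathcal S_T$.
2. For $k\in\mathcal S_T$ and $0\le l\le L$, let $\hat e_{k,l}\in\mathbb R^T$ be $c_k$ times the residual vector of model $(k,l)$. Let $\hat\Sigma$ have entries $\hat e_{k,l}'\hat e_{m,h}/(T-1)$.
3. Let $\hat w$ be the least-norm minimizer of $w'\hat\Sigma w$ subject to $\iota'w=1$ and $\|w\|_{\max}\le\log T$. Return the combined forecast $\hat\varphi$ with weights $\hat w$.

We write $J(P)$ for $J_{\mathcal S_T}$ computed under $P$.

### 4.1 The Role of the Tuning Parameters

The cell length $b$ ensures two properties. The set $\mathcal S_T$ has $O(T^{1/6})$ elements, including $0$ and $K$. If an element of $\mathcal K$ is dropped between consecutive elements $k<m$ of $\mathcal S_T$, then $m-k<b$. The bound $\log T$ controls the estimated weights while eventually admitting the weights (3.4). We have not optimized either choice.

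## 5 Asymptotic Properties

### 5.1 Assumptions

Fix $\gamma\in(0,1)$, $H\ge1$ and an integer $L\ge0$.

**(A.1)** (Gaussian sampling) The vectors $(y_t,z_t,x_t)$ are i.i.d. Gaussian with mean zero and a positive definite covariance matrix.

**(A.2)** (Dimension) $1\le K\le\gamma T$.

**(A.3)** (Bounded predictability) $H^{-1}I\preceq A_K\preceq A_0\preceq HI$.

**(A.4)** (Relevance of the short list) $\sigma^2_{k,l-1}-\sigma^2_{k,l}\ge H^{-1}$ for $k\in\mathcal K$ and $1\le l\le L$.

Let $\mathcal P(H)$ be the class of such processes. The covariance matrix of $x_t$ is unrestricted, and its entries may be listed in any order. Assumption (A.4) makes $B_k$ invertible and is empty when $L=0$.

Throughout, $T$ is large and $C$ denotes constants depending only on $(\gamma,L,H)$. All bounds are uniform in $K$, $\mathcal K$ and $P\in\mathcal P(H)$.

### 5.2 The Graph, the MSFE and Minimax Optimality

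**Theorem 1.** *Assume (A.1)–(A.4).*

*(i) If model $(k,l)$ is nested in model $(m,h)$, then $\Sigma_{(k,l),(m,h)}=c_{k+l}\,\sigma^2_{m,h}$. The errors of any chain of nested models have an exactly tridiagonal precision matrix.*

*(ii) $\|\Sigma-\Sigma^\circ\|_{\max}\le CT^{-1/2}$. The matrix $\Sigma^\circ$ is invertible, and the $((k,l),(m,h))$ entry of its inverse is zero unless $k$ and $m$ are equal or consecutive in $\mathcal K$.*

*(iii) Let $0\in\mathcal S\subseteq\mathcal K$. Among weights that sum to one and vanish for $k\notin\mathcal S$, the minimum of $w'\Sigma^\circ w$ is $1/J_{\mathcal S}$. It is attained by (3.4), and these weights satisfy $\|w\|_{\max}\le C$.*

The product form in (i) is a finite-sample version of the limits in the works on least squares averages cited above. That such matrices have tridiagonal inverses is classical (Gantmacher and Krein, 2002).

The errors also share a strong common component. Equal weights have MSFE at least $\sigma^2_{K,L}\ge1/H$, so the largest eigenvalue of $\Sigma$ is at least $p/H$. For nested forecasts, common mistakes thus coexist with a sparse graph.

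**Theorem 2.** *Assume (A.1)–(A.4). Then*
$$\Big|\mathrm{MSFE}_P(\hat\varphi)-\frac1{J(P)}\Big|+\mathbb E\Big|\hat w'\hat\Sigma\hat w-\frac1{J(P)}\Big|\le CT^{-1/6}\log^2T,$$
*and $\mathrm{MSFE}^*(P)\le1/J(P)+CT^{-1/6}$.*

For the main result, let $\mathcal N(P)$ be the set of $Q\in\mathcal P(2H)$ with
$$\|\Sigma(Q)-\Sigma(P)\|_{\max}+|J(Q)-J(P)|\le T^{-1/31}.$$
Let $\mathcal N_\kappa(P)$ be the subset on which $\mathrm{Cov}_Q(x_t)$ has condition number at most $\kappa$.

**Theorem 3.** *For every $\varepsilon>0$ there are $\kappa$ and $T_0$, depending only on $(\varepsilon,\gamma,L,H)$, such that for all $T\ge T_0$ and $P\in\mathcal P(H)$,*
$$\frac1{J(P)}-\varepsilon\ \le\ \inf_{\varphi}\sup_{Q\in\mathcal N_\kappa(P)}\mathrm{MSFE}_Q(\varphi)\ \le\ \sup_{Q\in\mathcal N(P)}\mathrm{MSFE}_Q(\hat\varphi)\ \le\ \frac1{J(P)}+\varepsilon .$$
*The infimum is over all methods, including those that depend on $P$. Moreover, for every method $\varphi$ there is $Q\in\mathcal N_\kappa(P)$ with*
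$$\mathrm{MSFE}_Q(\varphi)\ge\max\{\mathrm{MSFE}_Q(\hat\varphi),\ \mathrm{MSFE}^*(Q)\}-\varepsilon. \tag{5.1}$$

Algorithm 1 does not use $P$. It is therefore asymptotically minimax on all these neighborhoods at once, and on every union of them.

For many methods the unfavorable process need not change the distribution of $x_t$ at all. Call a method *invariant* if it is unchanged when all $x_t$ are multiplied by the same invertible lower triangular matrix. Least squares forecasts and residuals from the grid are invariant, whether they use the full sample or subwindows. So is every rule built from them, including FGM applied to forecast errors generated within the $T$ observations.

**Corollary 1.** *If $\varphi$ is invariant and $T\ge T_0$, then (5.1) holds for some $Q\in\mathcal N(P)$ with $\mathrm{Cov}_Q(x_t)=\mathrm{Cov}_P(x_t)$.*

## 6 Examples

### 6.1 A Long Chain

Let $L=0$, $K=\lfloor\gamma T\rfloor$ and $\mathcal K=\{0,\dots,K\}$. Suppose $A_k=a(k/T)$, where $a$ is positive, nonincreasing and continuously differentiable with derivative $\dot a$. Then (3.3) is a Riemann sum, up to $o(1)$, and the minimax value $1/J(P)$ converges to
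$$\left[\frac1{a(0)}+\int_0^\gamma\frac{(1-s)^2\,\dot a(s)^2}{a(s)^2\{a(s)-(1-s)\dot a(s)\}}\,ds\right]^{-1}.$$

### 6.2 Both Directions of the Grid Are Needed

Let $L=1$, $\mathcal K=\{0,K\}$, $K/T\to1/2$, and
$$A_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A_K=\frac14\begin{pmatrix}3&-1\\-1&3\end{pmatrix}.$$
Formula (3.2) gives the following limits.

| Forecast | MSFE |
|---|---|
| Best single model, $(K,1)$ | $4/3$ |
| Best combination of $(0,0),(K,0),(K,1)$ | $52/47$ |
| Best combination of $(0,0),(0,1),(K,1)$ | $28/27$ |
| Best combination of the grid, and the minimax value | $22/23$ |

The optimal weights on $(0,0),(0,1),(K,0),(K,1)$ are $(-5,18,-20,30)/23$. Neither chain is enough. By (3.1), differences across $l$ recover the errors made in predicting $z$ from $x$, and the negative weights put these errors to use.

### 6.3 Prior Knowledge Can Help

Let $L=0$, $\mathcal K=\{0,K\}$, $K/T\to1/2$, $A_0=2$ and $A_K=1$. Then $1/J\to3/2$. A ridge regression that uses the true $\mathrm{Cov}(x_t)$ has limiting MSFE $\sqrt2$ (Dicker, 2011, Propositions 5 and 8). Theorem 3 would therefore fail if this matrix were revealed to the forecaster.

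## 7 Conclusions

For a two-way grid of nested regressions, combining forecasts is as good as combining information in the local minimax sense. The quantity $J$ gives both the MSFE of a feasible combination and a lower bound for all methods.

The result concerns independent Gaussian observations, a bounded second list of relevant predictors, and fewer predictors than observations. It does not cover the lagged targets and estimated factors in the application of Lee and Seregina (2020). It is also a worst-case statement, and the bound $\kappa$ in our proof grows quickly as $\varepsilon\to0$.

## 8 Appendix

We use two known bounds for an $n\times k$ matrix $Z$ of independent standard normals. First,
$$\Pr(\|Z\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2} \tag{8.1}$$
(Davidson and Szarek, 2001, Theorem II.13). Second, for $2\le k\le n$ and $t\ge1$ the pseudoinverse satisfies
$$\Pr\Big(\|Z^+\|\ge \frac{te\sqrt n}{n-k+1}\Big)\le t^{-(n-k+1)}$$
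(Halko et al., 2011, Proposition A.3). Put $C_\gamma=\{2e/(1-\gamma)\}^2$. For $1\le k\le\gamma n$ and large $n$, after adding a column if $k=1$, we obtain
$$\Pr(n\|Z^+\|^2>C_\gamma)\le2^{-(1-\gamma)n},\qquad \mathbb E(n\|Z^+\|^2)^4\le C. \tag{8.2}$$
We also use repeatedly that $1\le c_j\le C$ and $c_j-c_{j-1}=c_j/(T-j)\in[1/T,C/T]$ for $1\le j\le K$.

Let $\Sigma^c$ be the second moment matrix of the forecast errors conditional on the first $T$ observations.

**Lemma 1.**

*(a) Under (A.1), $\mathbb E\,d_kd_m'=c_kA_m$ for $k\le m\le\min(K,T-2)$.*

*(b) Under (A.1)–(A.3), each entry of $\Sigma^c$ and of $\hat\Sigma$ is within $CT^{-1/2}$, in $L^1$, of the corresponding entry of $\Sigma^\circ$.*

*Proof.* (a) A lower triangular change of $x$ lets us assume $\mathrm{Cov}(x_t)=I$. Let $V$ and $X_k$ have rows $v_t'$ and $(x_{t1},\dots,x_{tk})$ for $t\le T$. Write $V=X_mF+U$, where $U$ is independent of $X_m$ and has i.i.d. $N(0,A_m)$ rows. Pad $X_k^+=(X_k'X_k)^{-1}X_k'$ with zero rows to size $m\times T$, and put $D=X_k^+X_mF-F$.

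The two estimated coefficient matrices differ from $F$ by $X_k^+U+D$ and $X_m^+U$. Hence the conditional mean of $d_kd_m'$ given the sample is
$$\Phi_{km}=A_m+U'(X_k^+)'X_m^+U+D'X_m^+U .$$
Since $X_m^+X_k$ consists of the first $k$ columns of $I_m$, we have $\mathrm{tr}\{(X_k^+)'X_m^+\}=\mathrm{tr}(X_k'X_k)^{-1}$. Therefore
$$\mathbb E(\Phi_{km}\mid X_m)=\{1+\mathrm{tr}(X_k'X_k)^{-1}\}A_m. \tag{8.3}$$
Each diagonal entry of $(X_k'X_k)^{-1}$ is distributed as $1/\chi^2_{T-k+1}$, with mean $1/(T-k-1)$. This proves (a), the case $k=m$ supplying square integrability.

(b) Those diagonal entries have standard deviation at most $CT^{-3/2}$. So the entries of (8.3) have standard deviation at most $CT^{-1/2}$.

Let $\zeta=\|X_m^+\|^2\ge\|X_k^+\|^2$. Given $X_m$, each entry of $\Phi_{km}$ has variance at most $C(T\zeta^2+\zeta\|D\|^2)$. We have $\|F\|^2\le H$, $\|D\|\le\sqrt H+\sqrt\zeta\,\|X_mF\|$ and $\mathbb E\|X_mF\|^4\le CT^2$. By (8.2), the expected conditional variance is at most $C/T$. Thus $\Phi_{km}-c_kA_m$ has $L^2$ norm at most $CT^{-1/2}$.

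Given the regressors of model $(k,l)$, each estimated coordinate of $\hat\beta_{k,l}-\beta_{k,l}$ is centered Gaussian. Its variance is at most $H^2$ divided by a $\chi^2_{T-k-l+1}$ variable. Its $L^4$ norm is therefore at most $CT^{-1/2}$. Also $\|\beta_{k,l}\|\le H$, because $\beta_{k,l}'A_k\beta_{k,l}=\sigma^2_{k,l}\le H$.

Let $\Pi_m$ project onto the orthogonal complement of the columns of $X_m$. The matrix $V'\Pi_mV$ is Wishart with $T-m$ degrees of freedom and scale $A_m$. So $\hat A_m=V'\Pi_mV/(T-m-1)$ is within $CT^{-1/2}$ of $A_m$ in $L^2$. The residual vector of model $(k,l)$ is $\Pi_kV\hat\beta_{k,l}$. For $k\le m$, the entries of $\Sigma^c$ and $\hat\Sigma$ are thus
$$\hat\beta_{k,l}'\Phi_{km}\hat\beta_{m,h}\qquad\text{and}\qquad c_k\,\hat\beta_{k,l}'\hat A_m\hat\beta_{m,h}.$$
Hölder's inequality and (3.2) finish the proof. ∎

**Lemma 2.** *Let $A_0\succeq\dots\succeq A_K$ be any matrices satisfying (A.3), and let $k<m$.*

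*(a) $\|G(k,m)^{-1}\Delta(k,m)\|\le H$. For a second such sequence, marked by tildes,*
$$|J_{\mathcal S}-\tilde J_{\mathcal S}|\le C|\mathcal S|\max_{j\in\mathcal S}\|\Omega_j-\tilde\Omega_j\| .$$

*(b) We have*
$$0\le \frac{u'\Delta(k,m)u}{c_m}-\mathcal I(k,m)\le \frac{C(m-k)}T,\qquad \sum_{j=k+1}^m\mathcal I(j-1,j)\le\mathcal I(k,m)+\frac{C(m-k)}T .$$

*(c) If $A_j$ is an affine function of $c_j$ for $k\le j\le m$, then $\sum_{j=k+1}^m\mathcal I(j-1,j)=\mathcal I(k,m)$.*

*Proof.* Drop the arguments $(k,m)$ and write $G=c_m\Delta+\Xi$, where $\Xi=(c_m-c_k)\Omega_k$.

(a) With $Y=\Omega_k^{-1/2}\Delta\Omega_k^{-1/2}\succeq0$,
$$G^{-1}\Delta=\Omega_k^{-1/2}\{c_mY+(c_m-c_k)I\}^{-1}Y\,\Omega_k^{1/2},$$
which has norm at most $H$. Hence $\mathcal I=\max_{\|s\|\le H}(2s'\Delta u-s'Gs)$. This is Lipschitz in $(\Omega_k,\Omega_m)$ with constant $C$.

(b) Substituting $\Delta=(G-\Xi)/c_m$ gives
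$$\Delta G^{-1}\Delta=\Delta/c_m-(\Xi-\Xi G^{-1}\Xi)/c_m^2 .$$
Since $0\prec\Xi\preceq G$, we have $0\preceq\Xi-\Xi G^{-1}\Xi\preceq\Xi$. This proves the first claim. Applying it to single steps and then to $(k,m)$,
$$\sum_{j=k+1}^m\mathcal I(j-1,j)\le \frac{u'\Delta u}{c_k}\le\frac{u'\Delta u}{c_m}+\frac{C(m-k)}T\le\mathcal I(k,m)+\frac{C(m-k)}T .$$

(c) Write $A_j=\Lambda_0-c_j\Lambda_1$, where $\Lambda_1\succeq0$ and $\Lambda_0\succ0$. Then $I=\Lambda_0\Omega_j-\Lambda_1c_j\Omega_j$. Differencing gives $\Lambda_0\Delta(i,j)=\Lambda_1G(i,j)$ for $k\le i<j\le m$. So $\mathcal I(i,j)=u'\Lambda_0^{-1}\Lambda_1\Delta(i,j)u$, which is additive over adjacent intervals. ∎

### 8.1 Proof of Theorem 1

The approximation in (ii) follows from Lemma 1(b), since $\Sigma=\mathbb E\Sigma^c$.

The difference $\sigma^2_{k,l-1}-\sigma^2_{k,l}$ is the squared coefficient on $z_{tl}$ in model $(k,l)$, times a conditional variance that is at most $H$. By (A.4), the diagonal entries of $B_k$ are at least $1/H$ in absolute value. Its rows are bounded and it is triangular, so $\|B_k^{-1}\|\le C$.

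Let $\mathcal S=\{0=k_0<\dots<k_n\}$. Put $g_0=\Omega_0d_0$ and $g_i=\Omega_{k_i}d_{k_i}-\Omega_{k_{i-1}}d_{k_{i-1}}$. By Lemma 1(a),
$$\mathbb E(\Omega_kd_k)(\Omega_md_m)'=c_k\Omega_k,\qquad k\le m .$$
So the $g_i$ are uncorrelated, with covariance matrices $G_0=\Omega_0$ and $G_i=G(k_{i-1},k_i)$. The map from $(B_kd_k)_{k\in\mathcal S}$ to $(g_i)$ is invertible and block bidiagonal. Taking $\mathcal S=\mathcal K$ proves (ii).

For (i), list the regressors in the order in which they enter the chain. Then apply Lemma 1(a) and the preceding argument to this single list, with $L=0$. In that case the $d_k$ are the forecast errors themselves.

For (iii), let $w_i$ collect the weights with first index $k_i$. We can write $\sum_iw_i'B_{k_i}d_{k_i}=\sum_it_i'g_i$ uniquely, where $B_{k_i}'w_i=\Omega_{k_i}(t_i-t_{i+1})$ and $t_{n+1}=0$. Since $B_ku=\iota$, summation by parts gives
$$\iota'w=\sum_iu'\Omega_{k_i}(t_i-t_{i+1})=\sum_is_i'G_it_i,\qquad w'\Sigma^\circ w=\sum_it_i'G_it_i .$$
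Also $\sum_is_i'G_is_i=J_{\mathcal S}$. By the Cauchy–Schwarz inequality, the minimum subject to $\iota'w=1$ is $1/J_{\mathcal S}$, attained at $t_i=s_i/J_{\mathcal S}$. This is (3.4). The weights are bounded by Lemma 2(a) and $J_{\mathcal S}\ge u'\Omega_0u\ge1/H$. ∎

### 8.2 Proof of Theorem 2

Restrict all matrices to $k\in\mathcal S_T$. Let $\omega$ be the sum of the absolute entries of $\hat\Sigma-\Sigma^\circ$ and $\Sigma^c-\Sigma^\circ$. There are $O(T^{1/3})$ entries, so $\mathbb E\omega\le CT^{-1/6}$ by Lemma 1(b).

For every $w$ feasible in Algorithm 1, both $w'\hat\Sigma w$ and $w'\Sigma^cw$ are within $\omega\log^2T$ of $w'\Sigma^\circ w$. By Theorem 1(iii), the minimum of $w'\Sigma^\circ w$ over the feasible set is $1/J(P)$ for large $T$. Hence $\hat w'\hat\Sigma\hat w$ is within $\omega\log^2T$ of $1/J(P)$, and $\hat w'\Sigma^c\hat w$ is within $3\omega\log^2T$ of it. Since $\mathrm{MSFE}_P(\hat\varphi)=\mathbb E\,\hat w'\Sigma^c\hat w$, the first claim follows. For the second, evaluate $w'\Sigma w$ at the bounded weights (3.4). ∎

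### 8.3 Proof of Theorem 3

The upper bounds follow from Theorem 2, applied with $2H$. For the lower bound we construct a prior on processes under which the Fisher information about $y_{T+1}$ is at most about $J(P)$. Three classical ideas enter: Gaussian priors that concentrate on the parameter set (Pinsker, 1980), triangular invariance (James and Stein, 1961), and the van Trees inequality (Gill and Levit, 1995).

Fix $\eta\in(0,1)$ and put $N=T+1$. The constants $C$ do not depend on $\eta$, but the required size of $T$ does.

**Step 1: A smoothed sequence.** A *gap* is a pair $k<m$ of consecutive elements of $\mathcal S_T$. Call it *regular* if $m-k\ge T^{2/3}$ and at least one of the following holds:

- no element of $\mathcal K$ lies strictly between $k$ and $m$;
- $\|A_k-A_m\|\le T^{-1/12}$.

Gaps shorter than $T^{2/3}$ have total length at most $CT^{5/6}$. Each other irregular gap has length less than $b$ and lowers $\mathrm{tr}A_k$ by more than $T^{-1/12}$. So the irregular gaps have total length at most $CT^{11/12}$.

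On a regular gap put
$$\bar A_j=A_k-\frac{c_j-c_k}{c_m-c_k}(A_k-A_m),\qquad k\le j\le m,$$
and elsewhere put $\bar A_j=A_j$. This sequence is nonincreasing. It agrees with $A_j$ on $\mathcal S_T$ and is within $T^{-1/12}$ of $A_j$ on $\mathcal K$.

Write $\bar\Omega_j=\bar A_j^{-1}$ and $\Delta_j=\bar\Omega_j-\bar\Omega_{j-1}$. Let $\bar{\mathcal I}_j$ be $\mathcal I(j-1,j)$ computed from $\bar A$. Lemma 2(c) on regular gaps and Lemma 2(b) on the others give
$$u'\Omega_0u+\sum_{j=1}^K\bar{\mathcal I}_j\le J(P)+CT^{-1/12}. \tag{8.4}$$

Call $j$ *weak* if $\|\Delta_j\|\le T^{-1/2}$, and *strong* otherwise. Since $\sum_j\mathrm{tr}\Delta_j\le C$, at most $C\sqrt T$ indices are strong. On regular gaps $\|\Delta_j\|\le CT^{-2/3}$, so every strong index lies in an irregular gap. There $\Delta_j=\Omega_j(A_{j-1}-A_j)\Omega_{j-1}$. Conditioning on one more variable changes a covariance matrix by rank at most one, so $\Delta_j$ has rank one for strong $j$.

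**Step 2: The prior.** Split $\{1,\dots,K\}$ into *blocks*, defined as the level sets of
$$j\mapsto\big\lfloor\{(j-1)/T+\mathrm{tr}\,\bar\Omega_{j-1}\}/\eta\big\rfloor .$$
The blocks are intervals, and there are at most $R=\lceil\{1+(L+1)H\}/\eta\rceil$ of them. Let block $r$ start at $m_r+1$, so that $m_1=0$. For $j$ in block $r$,
$$0\le j-1-m_r\le\eta T,\qquad \bar A_{m_r}\preceq\bar A_{j-1}+H^2\eta I. \tag{8.5}$$
Define constants that do not depend on $T$ by
$$\rho_0=1,\qquad M_r=C_\gamma\rho_{r-1}^2/\eta,\qquad\rho_r=\rho_{r-1}+3\sqrt{M_r},\qquad 1\le r\le R .$$

Choose the following parameters independently.

- For weak $j$, draw $\delta_j\sim N(0,\Delta_j)$.
- For strong $j$, fix a vector $\delta_j$ with $\delta_j\delta_j'=\Delta_j$.
- For $j$ in block $r$ and $i\le m_r$, draw $\Gamma_{ji}\sim N(0,M_r/N)$. All other entries of the $K\times K$ matrix $\Gamma$ are zero.

Let $\delta$ be the matrix with rows $\delta_j'$. These parameters define a process $Q$ by
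$$v_t\sim N(0,A_0),\qquad x_t=\Gamma x_t+\delta v_t+\xi_t,\qquad\xi_t\sim N(0,I_K)\ \text{independent of }v_t .$$
The matrix $I-\Gamma$ is unit lower triangular. So observing $x_{t1},\dots,x_{tk}$ is equivalent to observing $\delta_j'v_t+\xi_{tj}$ for $j\le k$. Consequently
$$\Omega_k(Q)=\Omega_0+\sum_{j\le k}\delta_j\delta_j',\qquad \mathrm{Cov}_Q(x_t)=(I-\Gamma)^{-1}(I+\delta A_0\delta')(I-\Gamma')^{-1}. \tag{8.6}$$

Let $\mathcal G$ be the event that $\max_k\|\Omega_k(Q)-\bar\Omega_k\|\le T^{-1/5}$ and that, for each $r$, the rows of $\Gamma$ in block $r$ form a matrix of norm at most $3\sqrt{M_r}$. For weak $j$, each entry of $\delta_j\delta_j'-\Delta_j$ is centered with variance at most $2T^{-1/2}\mathrm{tr}\Delta_j$. Kolmogorov's maximal inequality and (8.1) give
$$\Pr(\mathcal G^c)\le CT^{-1/10}+Re^{-N/2}\to0 .$$

We claim that $Q\in\mathcal N_\kappa(P)$ on $\mathcal G$. On this event $\|A_k(Q)-A_k\|\le CT^{-1/12}$ for $k\in\mathcal K$. The quantities $\beta_{k,l}$ and $\sigma^2_{k,l}$ are Lipschitz in $A_k$ under (A.3). So $Q\in\mathcal P(2H)$, and Theorem 1(ii) gives $\|\Sigma(Q)-\Sigma(P)\|_{\max}\le CT^{-1/12}$. Since $\bar\Omega_k=\Omega_k$ on $\mathcal S_T$, Lemma 2(a) gives
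$$|J(Q)-J(P)|\le CT^{1/6-1/5}=CT^{-1/30}.$$
Finally, $\Gamma^R=0$ and $1+\|\Gamma\|\le\rho_R$, so $\|(I-\Gamma)^{-1}\|\le R\rho_R^{R-1}$. Also $\|\delta A_0\delta'\|\le H\|\Omega_K(Q)\|\le2H^2$. By (8.6), the claim holds with
$$\kappa=(1+2H^2)R^2\rho_R^{2R}.$$

**Step 3: The Fisher information.** Draw $Q$ from the prior, without conditioning on $\mathcal G$, and then draw $N$ observations from $Q$. From now on $V$ and $X_k$ have all $N$ rows, and $\mathbb E$ refers to this mixture. Put
$$\Psi_r=I_N+\frac{M_r}{N}X_{m_r}X_{m_r}',\qquad \Upsilon_r=V'\Psi_r^{-1}V,\qquad\tau_r=\frac{1+\mathrm{tr}\,\Psi_r^{-1}}N\le2 .$$

Let $j$ be in block $r$. The vector $\delta_j$ and row $j$ of $\Gamma$ are independent of $(V,X_{j-1})$. So, given $(V,X_{j-1})$, column $j$ of $X_K$ has the following distribution:

- $N(0,W_j)$ with $W_j=\Psi_r+V\Delta_jV'$, if $j$ is weak;
- $N(V\delta_j,\Psi_r)$, if $j$ is strong.

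The joint density $\pi$ of $(V,X_K)$ is the density of $V$ times these $K$ conditional densities. Accordingly, write
$$S=\frac{\partial\log\pi}{\partial y_N}=S_0+\sum_{j=1}^KS_j,\qquad S_0=-u'\Omega_0v_N .$$
For $j\ge1$, $S_j$ is the score of a Gaussian family and has mean zero given $(V,X_{j-1})$. The terms are therefore uncorrelated, and $\mathbb ES_0^2=u'\Omega_0u$.

Let $j$ be weak. Put $a=V\Delta_ju$, and let $q$ be the last coordinate vector of $\mathbb R^N$. Then $\dot W_j=\partial W_j/\partial y_N=qa'+aq'$, and
$$\mathbb E(S_j^2\mid V,X_{j-1})=\tfrac12\mathrm{tr}\{(W_j^{-1}\dot W_j)^2\}=(q'W_j^{-1}q)(a'W_j^{-1}a)+(q'W_j^{-1}a)^2 .$$
The rows of $(V,X_K)$ are exchangeable. The expectation is thus unchanged if we average over all $N$ coordinate vectors in place of $q$. Since $W_j^{-2}\preceq W_j^{-1}\preceq\Psi_r^{-1}$, this gives $\mathbb ES_j^2\le\mathbb E[\tau_r\,a'W_j^{-1}a]$. The Woodbury identity gives $V'W_j^{-1}V=(\Upsilon_r^{-1}+\Delta_j)^{-1}$. Hence
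$$\mathbb ES_j^2\le\mathbb E\big[\tau_r\,u'\Delta_j(\Upsilon_r^{-1}+\Delta_j)^{-1}\Delta_ju\big]\qquad(j\text{ weak}). \tag{8.7}$$

For strong $j$ the conditional information is $(u'\delta_j)^2\,q'\Psi_r^{-1}q$. The same averaging gives
$$\mathbb ES_j^2\le\mathbb E[\tau_r\,u'\Delta_ju]\qquad(j\text{ strong}). \tag{8.8}$$
Both integrands are always at most $2u'\Delta_ju$.

**Step 4: Comparison with $J(P)$.** On $\mathcal G$, the leading $m_r\times m_r$ submatrix of $I-\Gamma$ has norm at most $\rho_{r-1}$. By (8.6), the first $m_r$ predictors then have covariance matrix at least $\rho_{r-1}^{-2}I$. By (8.2), with probability $1-o(1)$ all nonzero eigenvalues of $(M_r/N)X_{m_r}X_{m_r}'$ are at least $M_r/(C_\gamma\rho_{r-1}^2)=1/\eta$. In that case
$$\Psi_r^{-1}\preceq\Pi_{m_r}+\eta I_N,$$
where $\Pi_{m_r}$ now acts on $\mathbb R^N$. This holds trivially for $r=1$.

Given $Q$, the matrix $V'\Pi_{m_r}V$ is Wishart with $N-m_r$ degrees of freedom and scale $A_{m_r}(Q)\preceq HI$. Likewise, $V'V$ is Wishart with $N$ degrees of freedom and scale $A_0$. By Chebyshev's inequality and the definition of $\mathcal G$, with probability $1-o(1)$ we have, for all $r$,
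$$\mathrm{tr}\,\Psi_r^{-1}\le N-m_r+\eta N,\qquad \Upsilon_r\preceq(N-m_r)\bar A_{m_r}+C\eta TI .$$
Now use (8.5) and $(T-j)\bar A_{j-1}\succeq(1-\gamma)TH^{-1}I$. On the same event, for all $r$ and all $j$ in block $r$,
$$\tau_r\le(1+C\eta)/c_j,\qquad \Upsilon_r\preceq(1+C\eta)(T-j)\bar A_{j-1}. \tag{8.9}$$

The link with forecast combination is the identity
$$c_j\bar\Omega_j-c_{j-1}\bar\Omega_{j-1}=c_j\Big(\Delta_j+\frac{\bar\Omega_{j-1}}{T-j}\Big).$$
Its left side is the matrix $G$ in the definition of $\bar{\mathcal I}_j$. Under (8.9), the right side is at most $(1+C\eta)c_j(\Upsilon_r^{-1}+\Delta_j)$. The integrand in (8.7) is then at most $(1+C\eta)^2\bar{\mathcal I}_j$. By Lemma 2(b), the integrand in (8.8) is at most $(1+C\eta)(\bar{\mathcal I}_j+C/T)$.

There are at most $C\sqrt T$ strong indices. The event on which (8.9) fails contributes $o(1)$ in total, because $\sum_ju'\Delta_ju\le H$. Summing over $j$ and using (8.4) and $J(P)\le H$, we obtain
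$$\mathbb ES^2\le J(P)+C\eta. \tag{8.10}$$

**Step 5: The risk bound.** Let $\varphi$ be any method. Choose $\lambda$, depending only on $(\eta,H)$, such that $\mathbb E(|y_N|-\lambda)_+^2\le\eta$. Let $\bar\varphi$ be $\varphi$ clipped to $[-\lambda,\lambda]$. It is a function of the coordinates of $(V,X_K)$ other than $y_N$.

The density $\pi$ is smooth in $y_N$. It is at most a constant times the Gaussian density of $V$, since $W_j\succeq\Psi_r\succeq I$. Integration by parts in $y_N$ therefore gives $\mathbb E[(\bar\varphi-y_N)S]=1$. By the Cauchy–Schwarz inequality, (8.10) and $J(P)\ge1/H$,
$$\mathbb E(\bar\varphi-y_N)^2\ge\frac1{\mathbb ES^2}\ge\frac1{J(P)}-C\eta .$$

On the other hand, $(\bar\varphi-y_N)^2\le(\varphi-y_N)^2+(|y_N|-\lambda)_+^2$, and $y_N$ is independent of $Q$. Splitting on $\mathcal G$ gives
$$\mathbb E(\bar\varphi-y_N)^2\le\sup_{Q\in\mathcal N_\kappa(P)}\mathrm{MSFE}_Q(\varphi)+\eta+(\lambda+\sqrt H)^2\Pr(\mathcal G^c).$$
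So the supremum is at least $1/J(P)-C\eta$ for large $T$, uniformly in $\varphi$ and $P$.

Choose $\eta$ with $C\eta<\varepsilon/2$. Then some $Q\in\mathcal N_\kappa(P)$ has $\mathrm{MSFE}_Q(\varphi)\ge1/J(P)-\varepsilon/2$, which proves the lower bound. By Theorem 2, both $\mathrm{MSFE}_Q(\hat\varphi)$ and $\mathrm{MSFE}^*(Q)$ are at most $1/J(P)+\varepsilon/2$ for large $T$. This proves (5.1). ∎

### 8.4 Proof of Corollary 1

Take $Q$ from Theorem 3. By the Cholesky decomposition, some invertible lower triangular map of $x_t$ changes its covariance matrix from $\mathrm{Cov}_Q(x_t)$ to $\mathrm{Cov}_P(x_t)$. This map preserves every $A_k$, the matrix $\Sigma$, and the MSFE of every invariant method, including $\hat\varphi$. The transformed process lies in $\mathcal N(P)$ and satisfies (5.1). ∎
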